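\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\ihead}[1]{\par\smallskip\noindent\textit{#1}}

\title{\textbf{Minimum Learning Time for Reduced-Dimensional Control of Singularly Perturbed Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a linear singularly perturbed (SP) plant must be explored before the linear quadratic regulator (LQR) of its slow dynamics can be learned from the slow states. The plant has $r\ge2$ slow states and $m$ inputs. Its slow model ranges over a compact set of controllable pairs with nonempty interior. Its unmeasured fast dynamics have time constant $\eps$, bounded couplings and sufficiently high order. For an accuracy $\delta$ between a multiple of $\eps$ and a small constant, the optimal worst-case learning time is
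\[
\eps\,\big[\,r\ln(1/\eps)+m\ln(1/\delta)+O(1)\,\big].
\]
A pulse experiment attains this time from exact samples. No deterministic adaptive method does better, however fast it samples. For a fixed ratio of the sampling period to $\eps$ and $\delta\ll1/\ln(1/\eps)$, randomization saves at most $O(\eps\ln\ln(1/\eps))$. We also find the corresponding laws for symmetric and for weakly actuated fast dynamics, whose upper bounds apply to clustered consensus networks.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can compute an LQR gain from one trajectory of an unknown plant \citep{jiang}, but the amount of data grows quickly with the dimension. For plants with two time-scales, \citet{mbc} proposed to learn only the regulator of the slow subsystem, from the slow states alone. Their gain is $O(\eps)$ close to the ideal one, and the main benefit is a shorter learning time. That time is estimated as the length of a sampling interval multiplied by the number of intervals needed for a rank condition. Such an estimate tends to zero with the sampling interval. On a short record, however, the slow states barely move while the neglected fast modes are still active. Our aim is to find how short the record can really be.

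We obtain three results, under the assumptions of Section 2. First, we give an algorithm that learns the reduced gain to accuracy $O(\delta)$, for $\eps\le\delta\ll1$, in time $\eps[r\ln(1/\eps)+m\ln(1/\delta)+O(1)]$. Second, we prove that this is optimal in the worst case, up to the $O(1)$ term, when there are enough fast states. A number of order $\ln(1/\eps)$ is enough if the sampling period is comparable to $\eps$. In particular, accuracy of order $\eps$ costs $(r+m)\,\eps\ln(1/\eps)+O(\eps)$. Third, we determine the effect of two features of clustered networks. Symmetric fast dynamics make faster sampling useful, and weakly actuated fast dynamics lower the coefficient $r$ to $r-m$.

The closest earlier results concern shortest experiments. Without hidden dynamics, $r+m$ adaptively chosen samples identify a controllable discrete-time plant \citep{vw,ge}. Our algorithm borrows from these papers the rule of exciting a new input only when the free response stops producing new directions. \citet{cvr} find the exact shortest experiment when the full order and lag are bounded, and its length grows with those bounds. \citet{pd} find the duration needed for slowly actuated plants under bounded exogenous errors, up to a constant factor. The worst-case time complexity of identifying an entire stable impulse response was studied by \citet{dtt}, \citet{zlw} and \citet{hpw}, and \citet{ik} bound the asymptotic error of identifiers subject to fast parasitics. In our problem the only obstacle is the fast response that the learner itself excites. To our knowledge, no lower bound on the learning time was known in this setting.

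Section 2 states the problems. Sections 3 and 4 contain the algorithm and the lower bounds. Section 5 treats clustered networks, Section 6 evaluates the rates, and Section 7 concludes. The longer proofs are in the appendices.

\textbf{Notations:} $\norm{\cdot}$ is the Euclidean or spectral norm, $\sigma_{\min}$ is the least singular value, and $e_i$ is the $i$th unit vector. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the data $r,m,Q,R,\mathcal U,M,\beta$ introduced below. Except in Theorem 4, they do not depend on the sampling period. They never depend on $n$. Throughout, $\eps$ is smaller than such a constant.

\section{Problem Formulation}

The plant is
\begin{equation}\label{sp}
\dot y=A_{11}y+A_{12}z+B_1u,\qquad \eps\dot z=A_{21}y+A_{22}z+B_2u,
\end{equation}
with measured slow state $y\in\mathbb R^r$, unmeasured fast state $z\in\mathbb R^{n-r}$ and input $u\in\mathbb R^m$. All six matrices are unknown. The slow model is
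\[
A_s=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad B_s=B_1-A_{12}A_{22}^{-1}B_2 .
\]
Fix $Q\succ0$ and $R\succ0$. Let $\mathcal K(A,B)=R^{-1}B^TP$, where $P\succ0$ solves $A^TP+PA+Q-PBR^{-1}B^TP=0$. This map is smooth on controllable pairs. As in \citet{mbc}, the gain to be learned is $\bar K=\mathcal K(A_s,B_s)$.

\ihead{Assumption 1:} $r\ge2$, and $[A_s,B_s]$ lies in a compact set $\mathcal U$ of controllable pairs that has nonempty interior in $\mathbb R^{r\times(r+m)}$.

\ihead{Assumption 2:} $\norm{A_{12}},\norm{A_{21}}\le M$ for some $M\ge1$, and one of the following holds.

(a) \emph{General fast dynamics:} $\norm{e^{A_{22}t}}\le Me^{-t}$ for $t\ge0$.

(b) \emph{Symmetric fast dynamics:} $A_{22}=A_{22}^T$ has its spectrum in $[-\beta,-1]$, where $\beta>1$.

\ihead{Assumption 3:} $\norm{B_2}\le M\gamma$, where $\gamma=1$ (the standard case) or $\gamma=\eps$ (weak actuation). If $\gamma=\eps$, then $B_s$ has full column rank throughout $\mathcal U$.

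\smallskip
Assumption 2 normalizes $\eps$ to be the time constant of the fast dynamics. Fix one of (a), (b) and one value of $\gamma$. Let $\mathcal P$ be the class of these plants with initial state of norm at most one. The learner knows $\mathcal P$, including $n$ and $\eps$.

\subsection{Problem Statement for Sampled Measurements}

Let $T=h\eps$, with $0<h\le1$, and $y_k=y(kT)$. A \emph{learner} chooses $u_k$ as any function of $y_0,\dots,y_k$ and holds it on $[kT,(k+1)T)$. After $N\ge1$ periods it returns a gain $K$, which may be any function of $y_0,\dots,y_N$. The samples are exact and the input is unconstrained.

\head{P1.} \textit{Find} the minimax error $E_N=\inf_{\rm learner}\sup_{\mathcal P}\norm{K-\bar K}$ and the minimum learning time $\tau^*(\delta)=\min\{NT:E_N\le\delta\}$.

\smallskip
The answer involves a rate $g>0$. Let $\mu_c$ and $\mu_r$ be the center and half-length of $[e^{-\beta h},e^{-h}]$. Define
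\begin{equation}\label{g}
g=h\ \text{ in case (a)},\qquad \cosh g=(1-\mu_c)/\mu_r\ \text{ in case (b)},
\end{equation}
\begin{equation}\label{Lam}
\Lambda(\delta)=r\ln\frac1\eps+m\ln\frac\gamma\delta,\qquad
\delta_N=\min\Big\{1,\ \gamma\big(\eps^{-r}e^{-gN}\big)^{1/m}\Big\}.
\end{equation}
For $\delta<1$, the inequalities $\delta_N\le\delta$ and $gN\ge\Lambda(\delta)$ are equivalent. In case (b) we have $g\asymp1$, since $\cosh g\to(\beta+1)/(\beta-1)$ as $h\to0$.

\subsection{Problem Statement for Continuous Measurements}

Integral RL uses the whole signal $y(t)$. An exact continuous record would determine the transfer function instantly, by analytic continuation. We therefore allow an arbitrarily small sensor error.

\head{P2.} Fix $\eta>0$. The learner observes $y(t)+e(t)$ on $[0,\tau]$, where $\norm{e(t)}\le\eta$. It generates an integrable input by any well-posed deterministic causal rule. \textit{Find} the minimax error $E(\tau)$, where the supremum is over $e$, over $\mathcal P$, and over all orders $n$.

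\section{Minimum-Time Reduced-Dimensional Learning}

After an input pulse, the $j$th derivative of $y$ contains $A_s^j$ times the slow state, together with a fast transient of size $\gamma\eps^{-j}$. The algorithm waits just long enough to filter this transient down to $\delta$. The filter is
\[
p_k(x)=x^k\ \text{ in case (a)},\qquad
p_k(x)=\frac{\mathcal T_k((x-\mu_c)/\mu_r)}{\cosh gk}\ \text{ in case (b)},
\]
where $\mathcal T_k$ is the Chebyshev polynomial, used here as in semi-iterative methods \citep{gv}. Let $\mathsf S$ be the forward shift on samples, and let $t_i$ be the sample index at the end of the pulse on input $i$. Put
\begin{equation}\label{filter}
\hat y_i(j,k)=\Big(\frac{\mathsf S-1}{T}\Big)^{j}p_k(\mathsf S)\,y_{t_i},\qquad
k_j=\Big\lceil\frac1g\ln\frac{\gamma}{\delta\eps^j}\Big\rceil .
\end{equation}
In case (a), the algorithm is run with period $\lfloor1/h\rfloor T$, so that its own value of $h$ lies in $(1/2,1]$. Each test in Step 2 has a positive threshold that depends only on $\mathcal U$ and the outcomes of the earlier tests. These thresholds are constructed in Appendix A.

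\begin{algorithm}[ht]
\small
\caption{Pulse-and-wait learning}
\textbf{Input:} Accuracy $\delta$ and pulse area $\alpha$. All measurements are divided by $\alpha$.

\textbf{Step 1 - Initialization:} If $\gamma=1$, set $j_0=t_0=0$ and let the list $\mathcal L$ be empty. If $\gamma=\eps$, apply $\alpha/T$ times $e_1,\dots,e_m,-\sum_ie_i$ in successive periods, and set $\mathcal L=[y_1,\dots,y_m]$, $j_0=1$, $t_0=m+1$.

\textbf{Step 2 - Exploration:} For $i=1,\dots,m$, apply $(\alpha/T)e_i$ for one period, set $j=j_0$, and repeat the following. Keep $u=0$ until sample $t_i+k_j+j$. If $\mathcal L$ has fewer than $r$ columns and $\sigma_{\min}[\mathcal L,\hat y_i(j,k_j)]$ exceeds the threshold, append $\hat y_i(j,k_j)$ to $\mathcal L$ and increase $j$ by one. Otherwise set $\nu_i=j$ and pass to the next input.

\textbf{Step 3 - Estimation:} Let $X_0$ and $X_1$ have the columns $\hat y_i(j,k_{\nu_i})$ and $\hat y_i(j+1,k_{\nu_i})$, respectively, for $1\le i\le m$ and $0\le j<\nu_i$. Compute
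\begin{gather*}
\hat A=X_1X_0^{-1},\qquad \hat\Phi=I+T\hat A,\qquad \hat x_0=y_{t_0},\\
\hat x_i=p_{k_{\nu_i}}(\hat\Phi)^{-1}\hat y_i(0,k_{\nu_i}),\qquad
\hat Be_i=\hat x_i-\hat\Phi^{\,t_i-t_{i-1}}\hat x_{i-1}.
\end{gather*}
\textbf{Step 4 - Control:} Return $K=\mathcal K(\hat A,\hat B)$.
\end{algorithm}

\subsection{Accuracy and Stability Analysis}

\head{Theorem 1:} \textit{Under Assumptions 1--3, there are thresholds and constants $\delta^*\in(0,1)$ and $\alpha^*$ with the following property. Let $\eps\le\delta\le\delta^*$ and $\alpha\ge\alpha^*$. For every plant in $\mathcal P$, of any order, Algorithm 1 stops within time $T(\Lambda(\delta)+C)/g$. Its gain satisfies $\norm{K-\bar K}\le C\delta$, and $u=-Ky$ stabilizes \eqref{sp}.}

\ihead{Proof:} Appendix A.

\head{Remark 1:} No initial stabilizing gain is needed. The algorithm does require a precise sensor or large pulses, because it takes differences of order up to $r$. In case (a), sensor errors of size $\eta$ change \eqref{filter} by at most $C\eta/(\alpha\eps^r)$. The proof therefore goes through unchanged when $\eta\le\alpha\delta\eps^r$.

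\section{Lower Bounds on the Learning Time}

Algorithm 1 excites one input at a time and is idle for most of the experiment. One might hope to save time by exciting several inputs together, by smoothing the input, or by subtracting transients that were recorded earlier. We show that this can save no more than $O(T/g)$. Define
\[
J=\big\lceil (r+m)g^{-1}\ln(1/\eps)\big\rceil,\qquad n_0=2r\big((r+m)J+1\big).
\]
Thus $n_0=O(\ln(1/\eps))$ in case (b), and $n_0=O(h^{-1}\ln(1/\eps))$ in case (a).

\subsection{Sampled Measurements}

\head{Theorem 2:} \textit{Let Assumptions 1--3 hold and $n-r\ge n_0$. There is a plant $P_0\in\mathcal P$ with the following property. For every $N$ and all inputs $u_0,\dots,u_{N-1}$, some $P_1\in\mathcal P$ produces exactly the same samples $y_0,\dots,y_N$ as $P_0$, both starting from rest, while their gains $\bar K$ differ by at least $c(\eps+\delta_N)$.}

\ihead{Proof:} Appendix C.

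\head{Corollary 1:} \textit{Under the same conditions, $E_N\asymp\eps+\delta_N$. For $C\eps\le\delta\le c$,}
\begin{equation}\label{law}
\tau^*(\delta)=\frac Tg\Big[\,r\ln\frac1\eps+m\ln\frac\gamma\delta+O(1)\Big],
\end{equation}
\textit{where $T/g=\eps$ in case (a).}

\ihead{Proof:} Run a learner on $P_0$ and apply Theorem 2 to its inputs. By induction on $k$, it acts identically on $P_1$ and returns the same gain. Hence $E_N\ge c(\eps+\delta_N)$. Conversely, take $\delta=\max\{\eps,C_1\delta_N\}$ with $C_1$ large. If $\delta\le\delta^*$, Algorithm 1 stops within $N$ periods. Otherwise $\delta_N\ge c$, and $K=0$ has bounded error. Inverting \eqref{Lam} gives \eqref{law}. \qed

\head{Remark 2:} In case (a) with $\gamma=1$, the minimax error stays of order one until time $r\eps\ln(1/\eps)$. This holds even if every slow state has its own actuator. The error then decays with time constant $m\eps$ until it reaches order $\eps$. Since Algorithm 1 estimates the slow model first, a model-free method can improve on its worst-case time by only $O(\eps)$.

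\smallskip
The proof of Theorem 2 finds a stable filter that outputs zero on the recorded data but has a substantial static gain. Built into the plant as fast dynamics, this filter changes the slow model and leaves the data intact. To treat both cases together, let
\[
\mu(s)=e^{-h}/s\ \text{ in case (a)},\qquad \mu(s)=\mu_c+\mu_r(s+1/s)/2\ \text{ in case (b)}.
\]
The image $\Gamma$ of the unit circle is the circle of radius $e^{-h}$ or the interval $[e^{-\beta h},e^{-h}]$. In the closed unit disc, $\mu$ has a simple pole at $0$, and the only zero of $\mu-1$ is a simple zero at $s_*=e^{-g}$. Encode the data as
\[
Y=\sum_{k\le N}y_k\mu^{-k},\qquad U=\sum_{k<N}u_k\mu^{-k},\qquad
W=D\begin{bmatrix}Y\\U\end{bmatrix},\qquad D=\begin{bmatrix}I_r&0\\0&\gamma I_m\end{bmatrix}.
\]
We write $O(s^N)$ for a function that vanishes to order $N$ at $s=0$. Equivalently, its coefficients of $1,\mu^{-1},\dots,\mu^{1-N}$ vanish. An analytic function is called real if its Taylor coefficients are real. For a real matrix $\tilde A$ and a real $\tilde B(s)$ analytic at $0$, the \emph{sampled model}
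\begin{equation}\label{model}
(\mu-1)Y=T\big(\tilde AY+\tilde B(s)U\big)+O(s^N)
\end{equation}
forces $y_0=0$ and determines $y_1,\dots,y_N$ causally from the input. The following four lemmas are proved in Appendix B. The first is the central one.

\head{Lemma 1:} \textit{Suppose the data obey \eqref{model}, with $\tilde B$ analytic on the closed disc and $\norm{\tilde A},\norm{\tilde B(s)}\le C$ there. Then there is a real polynomial row $H(s)$, of norm at most one on the disc, with $HW=O(s^N)$ and $\norm{H(s_*)D}\ge c\,\delta_N$.}

\head{Lemma 2:} \textit{Let $F$ be a real row of length at most $r+m$, analytic on the closed disc. Put $|F|_*=(2\pi h)^{-1}\int_{-\pi}^{\pi}\norm{F(e^{i\omega})}d\omega$ in case (a), and $|F|_*=\max_{|s|=1}\norm{F(s)}$ in case (b). There is a function}
\[
\hat F(s)=F(0)+h\sum_{l}\frac{c_l}{\mu(s)-\mu_l},\qquad \mu_l\in\Gamma,\qquad \sum_l\norm{c_l}\le C|F|_*,
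\]
\textit{with at most $2(r+m)N+2$ terms, in conjugate pairs, such that $\hat F=F+O(s^N)$ and $\hat F(s_*)=F(s_*)$.}

\head{Lemma 3:} \textit{Let $\tilde B(s)=\tilde B_0+h\sum_lv_ld_l/(\mu(s)-\mu_l)$, with columns $v_l$, rows $d_l$ and $\mu_l\in\Gamma$. Suppose there are at most $n-r$ terms, in conjugate pairs, that $\tilde A$ and $\tilde B_0$ are real with norm at most $C$, and that $\sum_l\norm{v_l}\norm{d_l}\le c_*\gamma$ for a sufficiently small constant $c_*$. Then some plant \eqref{sp} satisfies Assumption 2 and $\norm{B_2}\le M\gamma$, obeys \eqref{model} from rest for every input sequence, and has $[A_s,B_s]=[\tilde A,\tilde B(s_*)]+O(\eps)$.}

\head{Lemma 4:} \textit{Let $r\ge2$, and let $[A,B]$ be an interior point of $\mathcal U$. There are a ball $\mathcal B\subset\mathcal U$ centered at $[A,B]$ and a constant $c>0$ with the following property. For each real row $\psi$ of length $r+m$ there is a real unit vector $v$ such that $\norm{\mathcal K(X+tv\psi)-\mathcal K(X)}\ge c|t|\norm\psi$ whenever $X$ and $X+tv\psi$ lie in $\mathcal B$.}

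\smallskip
Perturbations that are hard to detect but move the LQR gain also underlie the regret bounds of \citet{sf}. Here the data dictate the row $\psi$, so Lemma 4 has to cover every row.

\subsection{Continuous Measurements and Randomized Exploration}

The constants in Theorem 2 are uniform in $h$. This allows us to solve P2.

\head{Theorem 3:} \textit{Under Assumptions 1, 2(a) and 3, for every $\eta>0$ and $\tau>0$,}
\[
E(\tau)\asymp\eps+\min\big\{1,\ \gamma(\eps^{-r}e^{-\tau/\eps})^{1/m}\big\}.
\]
\ihead{Proof:} Appendix D.

\smallskip
The plant $P_1$ of Theorem 2 depends on the input, so random exploration might seem to evade it. A \emph{randomized learner} may depend measurably on a random seed that is independent of the plant.

\head{Theorem 4:} \textit{Let Assumptions 1--3 hold and $n-r\ge n_0$. Fix $h$, and allow the constants to depend on it. Let $\eps\le\delta\le c/\ln(1/\eps)$. Suppose a randomized learner uses $N$ periods and, on each plant in $\mathcal P$, achieves $\norm{K-\bar K}\le\delta$ with probability at least $1/2$. Then}
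\[
gN\ge\Lambda(\delta)-m\ln\ln(1/\eps)-C .
\]
\ihead{Proof:} Appendix E.

\section{Application to Clustered Multi-Agent Networks}

Consider $n$ scalar agents in $r$ clusters without self-dynamics, as in \citet{chow} and the network examples of \citet{mbc}:
\[
\dot x=(L^I+\eps L^E)x+B_aV_a\tilde u .
\]
Here $L^I$ and $L^E$ are the symmetric, negative semidefinite Laplacians of the internal and external links. The diagonal matrix $B_a$ holds the unknown actuator gains. The columns of $V$ are the indicator vectors of the clusters, and $V_a$ consists of the columns of the $m$ actuated clusters. Let $n_{\min}$ and $n_{\max}$ be the extreme cluster sizes, and let the rows of $G$ be an orthonormal basis of $\ker V^T$.

Take the cluster averages $y=V^\dagger x$, together with $z=Gx/\sqrt{n_{\max}}$, the time $\eps t$ and the input $u=\tilde u/\eps$. Since $L^IV=0$, this gives \eqref{sp} with
\begin{align*}
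A_{11}&=V^\dagger L^EV,& A_{12}&=\sqrt{n_{\max}}\,V^\dagger L^EG^T,& B_1&=V^\dagger B_aV_a,\\
A_{21}&=\eps GL^EV/\sqrt{n_{\max}},& A_{22}&=G(L^I+\eps L^E)G^T,& B_2&=\eps GB_aV_a/\sqrt{n_{\max}} .
\end{align*}

\head{Corollary 2:} \textit{Suppose that each cluster has algebraic connectivity at least one, that $\norm{L^I+\eps L^E}\le\beta$, and that $\sqrt{n_{\max}/n_{\min}}\norm{L^E}$ and $\norm{B_a}$ are at most $M$. Let Assumption 1 hold with $B_s$ of full column rank on $\mathcal U$, and let $\norm{(y(0),z(0))}\le1$. For $\eps\le\delta\le\delta^*$, Algorithm 1 learns a stabilizing gain within $C\delta$ of $\bar K$ from the cluster averages in at most}
\[
g^{-1}\big[(r-m)\ln(1/\eps)+m\ln(1/\delta)+C\big]
\]
\textit{periods, with $g$ as in case (b), for any number of agents.}

\ihead{Proof:} We have $\norm V=\sqrt{n_{\max}}$ and $\norm{V^\dagger}=1/\sqrt{n_{\min}}$. Hence Assumptions 2(b) and 3 hold with $\gamma=\eps$, and Theorem 1 applies. \qed

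\smallskip
When every cluster is actuated, the term $\ln(1/\eps)$ disappears. By Corollary 1, the count is optimal over all symmetric, weakly actuated plants with $n-r\ge n_0$. The plants in that lower bound need not be consensus networks, so we do not claim optimality among networks alone.

\section{Numerical Illustration}

Table 1 evaluates the factor $T/g$ of \eqref{law} directly from \eqref{g}. Faster sampling has no effect on it for general fast dynamics. For symmetric fast dynamics it is eventually proportional to the sampling period.

\begin{table}[ht]
\centering
\caption{The factor $T/g$ in the minimum learning time}
\begin{tabular}{l|ccc}
 & $T=\eps$ & $T=\eps/10$ & $T=\eps/100$\\ \hline
General fast dynamics & $\eps$ & $\eps$ & $\eps$\\
Symmetric fast dynamics, $\beta=10$ & $0.46\,\eps$ & $0.12\,\eps$ & $0.015\,\eps$
\end{tabular}
\end{table}

\section{Conclusion}

We found the worst-case time needed to learn the reduced LQR gain of an SP plant with sufficiently many fast states, up to an additive $O(T/g)$. In the standard case, each slow state costs $\eps\ln(1/\eps)$ and each input costs $\eps\ln(1/\delta)$. Symmetry and weak actuation of the fast dynamics reduce this time by explicit amounts. The lower bounds use plants that start from rest. Prescribed nonzero initial states, output feedback, and the combination of bounded inputs with sensor noise are not covered.

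\appendix

\section{Proof of Theorem 1}

After the change of period in case (a), we have $g\asymp1$ in both cases. Dividing by $\alpha\ge1$, we may assume that $\alpha=1$ in the inputs and that the initial state has norm at most $1/\alpha$. Since $j\le r$ and $\delta\ge\eps$, every $k_j$ that occurs is $O(\ln(1/\eps))$.

\ihead{Decoupling.} We use the transformation of \citet{chang}, and check that its bounds do not involve $n$ or $\norm{A_{22}}$. Assumption 2 gives $\norm{A_{22}^{-1}}\le M$, so $A_{11}$ and $B_1$ are bounded. For small $\eps$, the equations
\[
L_1=A_{22}^{-1}\big(A_{21}+\eps L_1A_\eps\big),\qquad
L_2=\big(A_{12}+\eps A_\eps L_2-\eps L_2L_1A_{12}\big)A_{22}^{-1},
\]
where $A_\eps=A_{11}-A_{12}L_1$, are solved in turn by contraction on the ball of radius $M^2+1$. Put $\zeta=\eps(z+L_1y)$ and $x=y-L_2\zeta$. Substitution gives
\begin{equation}\label{dec}
\dot x=A_\eps x+B_\eps u,\qquad \dot\zeta=\eps^{-1}A_f\zeta+B_fu,\qquad y=x+L_2\zeta,
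\end{equation}
where $A_f=A_{22}+\eps L_1A_{12}$, $B_f=B_2+\eps L_1B_1$ and $B_\eps=B_1-L_2B_f$. Thus $[A_\eps,B_\eps]=[A_s,B_s]+O(\eps)$ and $\norm{B_f}\le C\gamma$. Gronwall's inequality gives $\norm{e^{A_ft}}\le Me^{-(1-C\eps)t}$. As $\zeta(0)=O(\eps)$ and $\int\norm u\,dt\le C$, we have $\norm\zeta\le C\gamma$ and $\norm x\le C$ throughout the experiment.

\ihead{Filtering.} Put $\Phi=e^{TA_\eps}$, $\Psi=e^{hA_f}$ and $A_d=(\Phi-I)/T=A_s+O(\eps)$. For $k=O(\ln(1/\eps))$ we claim that
\begin{equation}\label{pk}
p_k(\Phi)=I+O(k\eps),\qquad \norm{p_k(\Psi)}\le Ce^{-gk}.
\end{equation}
For the first bound, write $p_k(\Phi)=\prod_\lambda\big(I+(\Phi-I)/(1-\lambda)\big)$, where the zeros $\lambda$ of $p_k$ satisfy $1-\lambda\ge h/2$. The second bound is immediate in case (a).

In case (b), $\mu_r\ge ch$, so $(\Psi-\mu_c)/\mu_r=Z+E$ with $Z$ symmetric, $\norm Z\le1$ and $\norm E\le C\eps$. The differences $\Delta_k=\mathcal T_k(Z+E)-\mathcal T_k(Z)$ satisfy $\Delta_0=0$, $\Delta_1=E$ and
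\[
\Delta_{k+1}=2Z\Delta_k-\Delta_{k-1}+2E\,\mathcal T_k(Z+E).
\]
The fundamental solution consists of the Chebyshev polynomials of the second kind in $Z$, and the one of degree $j$ has norm at most $j+1$. Hence $\norm{\Delta_k}\le2k^2\norm E\max_{j<k}\norm{\mathcal T_j(Z+E)}$. Since $k^2\eps$ is small, induction gives $\norm{\mathcal T_k(Z+E)}\le2$. This proves \eqref{pk}.

We also have $\norm{\Psi-I}/T\le C/\eps$, because $h>1/2$ in case (a) and $\norm{A_f}\le C$ in case (b). Therefore, for $0\le j'\le j$,
\begin{equation}\label{meas}
\hat y_i(j',k_j)=A_d^{j'}p_{k_j}(\Phi)x_{t_i}+O\big(\gamma\eps^{-j}e^{-gk_j}\big)=A_d^{j'}p_{k_j}(\Phi)x_{t_i}+O(\delta).
\end{equation}
Let $\bar b_i=B_s(e_1+\dots+e_i)$. The vector \eqref{meas} differs from the \emph{ideal vector} $A_s^{j'}\bar b_i$ by
\begin{equation}\label{small}
O\big(\delta+1/\alpha+\eps\ln(1/\eps)\big).
\end{equation}
When $\gamma=\eps$, the vectors $y_i$ of Step 1 differ from $\bar b_i$ by the same amount.

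\ihead{Thresholds.} The outcomes of the tests form a finite binary tree. A leaf is successful if its list has $r$ columns. At an internal node, let $\varsigma(A_s,B_s)$ be the tested singular value computed from the ideal vectors. It is continuous in the pair. Call a pair in $\mathcal U$ \emph{exact} at a node if the rule ``append when $\varsigma>0$'' leads to that node. No pair is exact at an unsuccessful leaf, since its ideal list would span a proper $A_s$-invariant subspace containing the range of $B_s$.

We prove the following by induction from the leaves. For every node and compact set $\mathcal C$ of pairs exact there, one can choose an open set $\mathcal O\supset\mathcal C$, thresholds on the subtree, and $\kappa>0$, such that for pairs in $\mathcal O$, tests with errors at most $\kappa$ lead to a successful leaf whose ideal list has $\sigma_{\min}\ge\kappa$.

At a successful leaf this follows from compactness. At an unsuccessful leaf take $\mathcal O$ empty. At an internal node, apply the claim to the rejecting child and $\mathcal C\cap\{\varsigma=0\}$, obtaining $\mathcal O_0$ and $\kappa_0$. By compactness there is $\vartheta>0$ with $\mathcal C\cap\{\varsigma\le2\vartheta\}\subset\mathcal O_0$. Apply the claim to the accepting child and $\mathcal C\cap\{\varsigma\ge\vartheta/2\}$, obtaining $\mathcal O_1$ and $\kappa_1$. The threshold $\vartheta$ then works with
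\[
\mathcal O=\big(\mathcal O_0\cup\{\varsigma>2\vartheta\}\big)\cap\big(\mathcal O_1\cup\{\varsigma<\vartheta/2\}\big),\qquad \kappa=\min\{\kappa_0,\kappa_1,\vartheta/2\}.
\]
Use the claim at the root with $\mathcal C=\mathcal U$, and choose $\delta^*$ and $\alpha^*$ so that \eqref{small} is small compared with $\kappa$. It follows that $\sum_i\nu_i=r$ and $\norm{X_0^{-1}}\le C$.

\ihead{Time, accuracy and stability.} The number of periods is at most
\[
m+1+\sum_{i=1}^m(1+k_{\nu_i}+\nu_i)\le\Lambda(\delta)/g+3m+r+1 .
\]
This gives the time bound, since the change of period in case (a) preserves $T/g=\eps$.

By \eqref{meas}, $X_1=A_dX_0+O(\delta)$, so $\hat A=A_d+O(\delta)$. The product formula gives $p_k(\hat\Phi)=p_k(\Phi)+O(k\eps\delta)$, and the same estimate holds for $k$th powers. Hence $\hat x_i=x_{t_i}+O(\delta)$ for $i\ge1$. This also holds for $i=0$, because $\zeta_{t_0}=O(\eps)$ for both values of $\gamma$. Since
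\[
x_{t_i}=\Phi^{t_i-t_{i-1}}x_{t_{i-1}}+B_se_i+O(\eps),
\]
we get $\hat B=B_s+O(\delta)$. The map $\mathcal K$ is Lipschitz near $\mathcal U$, so $\norm{K-\bar K}\le C\delta$.

Finally, apply the decoupling to the closed loop. Its blocks are $A_s-B_s\bar K+O(\delta)$ and $\eps^{-1}(A_{22}+O(\eps))$. The first is Hurwitz for small $\delta^*$ by compactness of $\mathcal U$, and the second is Hurwitz by Assumption 2. \qed

\section{Proofs of Lemmas 1--4}

\ihead{Proof of Lemma 1.} We build a Blaschke--Potapov product \citep{pot} that cancels one data coefficient at a time. The recursion is an orthogonal version of the one for Hermite--Pad\'e bases \citep{bl}.

Start from $\Theta_0=I_{r+m}$. Suppose $\Theta_kW=s^k(q_k+O(s))$. Let $\Pi_k$ be the orthogonal projection onto the span of the real vector $q_k$, which may be zero, and put
\[
\Theta_{k+1}=(I-\Pi_k+s\Pi_k)\,\Theta_k .
\]
Then $\Theta_{k+1}W=O(s^{k+1})$. The real polynomial matrix $\Theta=\Theta_N$ is unitary on the circle and contractive in the disc. It satisfies $\Theta W=O(s^N)$ and $\det\Theta=s^{N'}$ for some $N'\le N$. With $\tilde\Theta=\Theta D$ we obtain
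\begin{equation}\label{det}
|\det\tilde\Theta(s_*)|\ge\gamma^me^{-gN}.
\end{equation}

Next we show that either $\tilde\Theta(s_*)$ is not small, or $r$ of its singular values are $O(\eps)$. Let $\phi=(s-s_*)/(1-s_*s)$ and
\[
\mathcal N=\phi\,[I_r,0]-\frac{T\phi}{\mu-1}\,[\tilde A,\ \tilde B/\gamma].
\]
This function is analytic on the closed disc, and $\mathcal NW=O(s^N)$ by \eqref{model}. On the circle, $|\phi|=1$ and $|\mu-1|\ge1-e^{-h}\ge h/2$. Since $\eps\le\gamma$, the maximum principle gives, on the disc,
\begin{equation}\label{Nb}
\norm{\mathcal N}\le C_0,\qquad \norm{\mathcal ND-\phi\,[I_r,0]}\le\kappa:=C\eps\le1/4 .
\end{equation}

The quotients $\Xi_k=\mathcal N\Theta_k^{-1}$ are analytic on the closed disc for $k\le N$. Indeed, if $\Xi_k$ is analytic and $k<N$, then $\Xi_k\Theta_kW=O(s^N)$ forces $\Xi_k(0)\Pi_k=0$. So $\Xi_{k+1}=\Xi_k(I-\Pi_k+\Pi_k/s)$ has no pole. Put $\Xi=\Xi_N$. Then $\mathcal ND=\Xi\tilde\Theta$, and $\norm\Xi\le C_0$ because $\Theta$ is unitary on the circle.

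Use $\phi$ as the coordinate on the disc, and evaluate all functions and derivatives at $\phi=0$, that is, at $s_*$. Cauchy's estimate gives
\[
\norm{\Xi'}\le C_0,\qquad \norm{\tilde\Theta'}\le1,\qquad \norm{\Xi'\tilde\Theta+\Xi\tilde\Theta'-[I_r,0]}\le\kappa .
\]
Suppose $\norm{\tilde\Theta}\le1/(2C_0)$. Then every row $a$ of length $r$ satisfies
\[
\norm{a\Xi}\ge\norm{a\Xi\tilde\Theta'}\ge(1-\kappa-\tfrac12)\norm a\ge\tfrac14\norm a,
\]
whereas $\norm{a\Xi\tilde\Theta}\le\kappa\norm a$ by \eqref{Nb}. So $\tilde\Theta$ has norm at most $4\kappa$ on the $r$-dimensional row space of $\Xi$, and $r$ of its singular values are at most $4\kappa$. By \eqref{det},
\[
\gamma^me^{-gN}\le(4\kappa)^r\norm{\tilde\Theta(s_*)}^m .
\]
In either case $\norm{\tilde\Theta(s_*)}\ge c\delta_N$. Take $H=a_*\Theta$, where the real unit row $a_*$ maximizes $\norm{a_*\tilde\Theta(s_*)}$. \qed

\ihead{Proof of Lemma 2.} For $|s|<1$,
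\[
F(s)=F(0)+h\int_{-\pi}^{\pi}\frac{f(\omega)\,d\omega}{\mu(s)-\mu(e^{i\omega})},\qquad
2\pi h\,f(\omega)=\begin{cases}\mu(e^{i\omega})F(e^{i\omega})&\text{in case (a)},\\ \mu_r\sin\omega\ {\rm Im}\,F(e^{i\omega})&\text{in case (b)}.\end{cases}
\]
In case (a) this is Cauchy's formula. In case (b) it follows term by term from
\[
\frac{\sin\omega}{(s+1/s)/2-\cos\omega}=2\sum_{k\ge1}s^k\sin k\omega .
\]
Since $\mu_r\le(\beta-1)h/2$, the mass $\int\norm f\,d\omega$ is at most $C|F|_*$ in both cases.

It suffices to preserve the integrals of $f(\omega)\mu(e^{i\omega})^k$ for $0\le k\le N-2$, and of $f(\omega)/(1-\mu(e^{i\omega}))$. These are at most $(r+m)N$ real numbers. Divided by the mass, they form a point in the convex hull of the compact set of vectors
\[
{\rm Re}\,\big(d,\ d\mu_0,\ \dots,\ d\mu_0^{N-2},\ d/(1-\mu_0)\big),\qquad \norm d=1,\quad \mu_0\in\Gamma .
\]
By Carath\'eodory's theorem, $(r+m)N+1$ such vectors suffice. Write each real part as half the sum of a conjugate pair. \qed

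\ihead{Proof of Lemma 3.} Write $\mu_l=e^{h\lambda_l}$, with conjugate exponents for conjugate terms. In case (a), ${\rm Re}\,\lambda_l=-1$ and $|{\rm Im}\,\lambda_l|\le\pi/h$. In case (b), $\lambda_l\in[-\beta,-1]$. The points $h\lambda_l$ lie in a fixed compact set on which $(e^x-1)/x$ has no zero, so $|1-\mu_l|\ge ch|\lambda_l|\ge ch$. For any $\Phi=I+O(T)$, a Neumann series gives
\begin{equation}\label{res}
\norm{h(\Phi-\mu_l)^{-1}}\le\frac C{|\lambda_l|},\qquad h(\Phi-\mu_l)^{-1}=\frac h{1-\mu_l}I+O(\eps).
\end{equation}
Drop zero terms, and rescale the others so that $\norm{d_l}=\gamma\norm{v_l}$. Then $\sum_l\norm{v_l}^2\le c_*$. With $\Phi=I+T\tilde A$, the model \eqref{model} is generated from rest by
\[
y_{k+1}=\Phi y_k+T\Big(\tilde B_0u_k+\sum_lv_lz_{l,k}\Big),\qquad z_{l,k+1}=\mu_lz_{l,k}+hd_lu_k .
\]
Put $w_l=h(\Phi-\mu_l)^{-1}v_l$ and $x=y+\eps\sum_lw_lz_l$. Then $x_{k+1}=\Phi x_k+T(\tilde B_0+\sum_lw_ld_l)u_k$. The recursions for $x$ and $z_l$ are the exact samplings of
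\[
\dot x=A'x+B'u,\qquad \eps\dot z_l=\lambda_lz_l+d_l'u,\qquad d_l'=\frac{h\lambda_l}{\mu_l-1}\,d_l,
\]
where $A'=T^{-1}\log\Phi$ and $\int_0^Te^{tA'}dt\,B'=T(\tilde B_0+\sum_lw_ld_l)$. By \eqref{res}, $[A',B']=[\tilde A,\tilde B(s_*)]+O(\eps)$. In the variables $(y,z)$,
\[
\dot y=A'y+\sum_l(\eps A'-\lambda_l)w_lz_l+\Big(B'-\sum_lw_ld_l'\Big)u .
\]
This is a plant \eqref{sp} with $A_{21}=0$ and $A_{22}={\rm diag}(\lambda_l)$. Column $l$ of $A_{12}$ has norm at most $C\norm{v_l}$, and row $l$ of $B_2$ has norm at most $C\gamma\norm{v_l}$. For small $c_*$, we get $\norm{A_{12}}\le M$ and $\norm{B_2}\le M\gamma$. The slow model is
\[
A_s=A',\qquad B_s=B'-\eps A'\sum_lw_ld_l'/\lambda_l=B'+O(\eps).
\]
A unitary change of coordinates in each conjugate pair makes the plant real. Then $A_{22}$ is normal, and symmetric in case (b), so Assumption 2 holds. Add decoupled states $\eps\dot z=-z$ to reach order $n$. \qed

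\ihead{Proof of Lemma 4.} It suffices to show that, for each $\psi=[\psi_1,\psi_2]\ne0$, the derivative of $\mathcal K$ at $[A,B]$ along $v\psi$ is nonzero for some $v$. Compactness of the unit sphere then gives a uniform lower bound, and continuity of the derivative extends it to a small ball.

Suppose the derivative vanishes for all $v$. Let $P$ and $K$ be the Riccati solution and the gain at $[A,B]$. Put $A_c=A-BK$, $\chi=(\psi_1-\psi_2K)^T$ and $p=Pv$. Differentiating the Riccati equation and $RK=B^TP$ shows that the derivative $P'$ of $P$ satisfies
\begin{equation}\label{lyap}
A_c^TP'+P'A_c+\chi p^T+p\chi^T=0,\qquad P'B=-p\psi_2 .
\end{equation}
The first equation determines $P'$, since $A_c$ is Hurwitz. By linearity, \eqref{lyap} holds for all complex $p$. If $\chi=0$, then $P'=0$ and hence $\psi=0$. So $\chi\ne0$.

Let $p$ be an eigenvector of $A_c^T$ with eigenvalue $\lambda$. Then $P'=fp^T+pf^T$ with $f=-(A_c^T+\lambda)^{-1}\chi$, and so $f\,(p^TB)=-p\,(\psi_2+f^TB)$. Controllability gives $p^TB\ne0$. Hence $f$, and therefore $\chi$, is a multiple of $p$. This holds for every eigenvector, so $A_c$ has a single eigenvalue $\lambda$, and $A_c^T\chi=\lambda\chi$.

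Now let $f$ be arbitrary and take $p=-(A_c^T+\lambda)f$. Then $P'=f\chi^T+\chi f^T$. Choose $e$ with $\chi^TBe=1$. Applying the second equation of \eqref{lyap} to $e$, for all $f$, gives
\[
I+\chi(Be)^T=(\psi_2e)(A_c^T+\lambda).
\]
Since $r\ge2$, the left side has both eigenvalues $1$ and $2$. The right side has only one eigenvalue, a contradiction. \qed

\section{Proof of Theorem 2}

Fix $[A,B]$ and $\mathcal B$ as in Lemma 4. Let $P_0$ be the plant $\dot y=Ay+Bu$, $\eps\dot z=-z$. We construct two alternatives to it.

\ihead{An alternative at distance $\eps$.} Fix a nonzero row $a$, small enough that $\norm{a(I+\eps A)}\le M$ and $\norm{aB}\le M$. By controllability, $\psi=a[A,B]\ne0$. Take $v$ from Lemma 4, and consider
\[
\dot y=Ay+Bu+v(ay+z),\qquad \eps\dot z=-z-ay-\eps a(Ay+Bu),
\]
with scalar $z$, padded by decoupled fast states. The variable $q=ay+z$ obeys $\eps\dot q=(\eps av-1)q$. From rest, this plant therefore has the same output as $P_0$ for every input. Its slow model is $[A,B]-\eps v\psi$. So it lies in $\mathcal P$, and its gain differs from that of $P_0$ by at least $c\eps$.

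This proves the theorem when $\delta_N\le C_1\eps$, for any fixed $C_1\ge1$. We may thus assume $\delta_N>C_1\eps$, which implies $N\le J$.

\ihead{An alternative at distance $\delta_N$.} Put $\Phi=e^{TA}$, $A_T=(\Phi-I)/T$ and $B_T=T^{-1}\int_0^Te^{tA}dt\,B$. The samples of $P_0$ obey \eqref{model} with $[\tilde A,\tilde B]=[A_T,B_T]=[A,B]+O(\eps)$. Take $H$ from Lemma 1 and set $\psi=H(s_*)D$, so that $c\delta_N\le\norm\psi\le1$. Define
\[
F(s)=H(s)\Big(\frac{1-s_*^2}{1-s_*s}\Big)^2\ \text{ in case (a)},\qquad F=H\ \text{ in case (b)}.
\]
Then $FW=O(s^N)$, $F(s_*)=H(s_*)$ and $\norm{F(0)}\le1$. Moreover $|F|_*\le2$, since in case (a) the extra factor has mean modulus $1-e^{-2h}\le2h$ on the circle.

Apply Lemma 2, and write $F(0)D=[a_0,b_0]$ and $c_lD=[a_l,b_l]$. Then $\hat FW=O(s^N)$, $\sum_l\norm{a_l}\le C$ and $\sum_l\norm{b_l}\le C\gamma$. Put $\rho_l=ha_l(\Phi-\mu_l)^{-1}$. Since $(\mu-\Phi)Y=TB_TU+O(s^N)$,
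\[
\frac{ha_lY}{\mu-\mu_l}=\rho_lY-\frac{T\rho_lB_TU}{\mu-\mu_l}+O(s^N).
\]
So $\hat FW=O(s^N)$ becomes $\xi Y+f(s)U=O(s^N)$, where
\[
\xi=a_0+\sum_l\rho_l,\qquad f(s)=b_0+h\sum_l\frac{d_l}{\mu(s)-\mu_l},\qquad d_l=b_l-\eps\rho_lB_T .
\]
The row $\xi$ is real. By \eqref{res}, $\sum_l\norm{d_l}\le C\gamma$ and $[\xi,f(s_*)]=\hat F(s_*)D+O(\eps)=\psi+O(\eps)$.

Take $v$ from Lemma 4 for this $\psi$, and let $t>0$ be a small constant. The same data obey \eqref{model} with
\[
\tilde A=A_T+tv\xi,\qquad \tilde B(s)=B_T+tvf(s).
\]
Since $2(r+m)N+2\le n_0$, Lemma 3 gives a plant $P_1$ with the same samples as $P_0$. Its slow model is $[A,B]+tv\psi+O(\eps)$, which lies in $\mathcal B$, so $P_1\in\mathcal P$. By Lemma 4, the two gains differ by at least $ct\delta_N-C\eps$. This is at least $c(\eps+\delta_N)$ when $C_1$ is large. \qed

\section{Proof of Theorem 3}

For the upper bound, argue as in Corollary 1 with $h=1$, and choose $\alpha$ large enough for Remark 1 to apply.

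For the lower bound, run the learner on $P_0$ from rest with $e=0$, and let $u\in L^1[0,\tau]$ be its input. Let $u^N$ be the step function of averages of $u$ over $N$ equal intervals. Then $u^N\to u$ in $L^1$. For large $N$, apply Theorem 2 to $u^N$ with $T=\tau/N$ and $n$ large. Here $gN=\tau/\eps$, and the output of $P_0$ does not depend on $n$. We obtain plants $P^N$ whose gains are at the required distance from that of $P_0$, and whose samples under $u^N$ agree with those of $P_0$.

Keep $\eps$ and $\tau$ fixed. By \eqref{dec}, the impulse responses of $y$ and $z$ are bounded on $[0,\tau]$, uniformly over $\mathcal P$ and $n$. By the first equation of \eqref{sp}, the impulse responses of $y$ are also uniformly Lipschitz. Consequently, replacing $u^N$ by $u$ changes all outputs by an amount that tends to zero uniformly, and the outputs under $u$ are equicontinuous.

It follows that the output of $P^N$ under $u$ converges uniformly to that of $P_0$. For large $N$ their difference is an admissible sensor error. The learner then receives the same record from both plants and returns the same gain. \qed

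\section{Proof of Theorem 4}

If $N>J$, then $gN\ge\Lambda(\delta)$ already, so let $N\le J$. We use a Gaussian prior, as in average-case complexity theory \citep{tww}. Fix $[A,B]$ and $\mathcal B$ as in Lemma 4.

\ihead{The prior.} Let $\theta=(\Delta,G_0,\dots,G_J)$, with $\Delta\in\mathbb R^{r\times r}$ and $G_j\in\mathbb R^{r\times m}$, have independent centered Gaussian entries of standard deviation $\sigma=c_1/J$. Associate with $\theta$ the model \eqref{model} given by
\[
\tilde A=A+\Delta,\qquad \tilde B(s)=B+\gamma\sum_{j=0}^JG_js^j,
\]
and put $X(\theta)=[\tilde A,\tilde B(s_*)]$. Let $\mathcal G=\{\norm\Delta+\sum_j\norm{G_j}\le c_2\}$, with $c_2$ small. For $\theta\in\mathcal G$, the pair $X(\theta)$ lies in the ball concentric with $\mathcal B$ of half the radius. Apply Lemma 2 to each of the $r$ rows of $\sum_jG_js^j$, and then apply Lemma 3. This uses at most $n_0$ fast states. It gives a plant in $\mathcal P$ that obeys model $\theta$ for every input sequence and has slow model $X(\theta)+O(\eps)$.

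For small $c_1$, Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$. Run the learner on model $\theta$. By the hypothesis and Fubini's theorem, its seed can be fixed so that the event
\[
\mathcal E=\big\{\theta\in\mathcal G,\ \norm{K-\mathcal K(X(\theta))}\le C\delta\big\}
\]
has probability at least $1/4$.

Each $y_{k+1}$ is an affine function of $\theta$ whose coefficients are determined by the earlier data. By induction on $k$, the law of $\theta$ given the record is an isotropic Gaussian, of standard deviation $\sigma$, on the affine space $\mathcal A$ of parameters consistent with that record.

\ihead{An unobserved direction.} Consider a record for which $\mathcal A$ meets $\mathcal G$. Let $(\tilde A,\tilde B)$ be the model of a point in the intersection, and put $\Phi=I+T\tilde A$. Lemma 1 gives $H=[H_y,H_u]$. Write $H_y=\sum_jH_{y,j}s^j$, where $\norm{H_{y,j}}\le1$. Applying the local inverse of $\mu$ at $s_*$ to $\Phi$ gives a real matrix $S=s_*I+O(\eps)$ with $\mu(S)=\Phi$. Define
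\[
\xi=\sum_jH_{y,j}S^j=H_y(s_*)+O(\eps),\qquad q(s)=(H_y(s)-\xi)(\mu(s)-\Phi)^{-1}.
\]
The polynomial $H_y-\xi$ has the right factor $sI-S$. The matrix $\mu(s)-\Phi$ equals $sI-S$ times $-e^{-h}S^{-1}/s$ in case (a), and times $-\mu_r(I-sS)S^{-1}/(2s)$ in case (b). These factors commute, so $q$ is analytic on the closed disc. By \eqref{res} and the maximum principle, $\norm q\le C$.

By \eqref{model}, the relation $HW=O(s^N)$ becomes
\[
\xi Y+\gamma fU=O(s^N),\qquad f=H_u+(T/\gamma)\,q\tilde B=\sum_jf_js^j ,
\]
where $f$ is real and bounded by $C$ on the disc. Truncating $f$ at degree $J\ge N$ preserves this relation. Since $s_*^J\le\eps$,
\[
\psi:=\Big[\xi,\ \gamma\sum_{j\le J}f_js_*^j\Big]=H(s_*)D+O(\eps),\qquad \norm\psi\ge c\delta_N-C\eps .
\]
Take $v$ from Lemma 4. The direction $\theta'=(v\xi,vf_0,\dots,vf_J)$ is parallel to $\mathcal A$. Its Euclidean norm is at most $C$ by Parseval's identity, and $X(\theta+t\theta')=X(\theta)+tv\psi$.

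\ihead{The bound.} Suppose $\delta_N\ge C_1\eps$ with $C_1$ large, so that $\norm\psi\ge c\delta_N$. The record fixes $K$. By Lemma 4, each line in $\mathcal A$ parallel to $\theta'$ meets $\mathcal E$ in a set of diameter at most $C\delta/\delta_N$. The Gaussian density along that line is at most $1/\sigma$. So the conditional probability of $\mathcal E$ is at most $CJ\delta/\delta_N$, and it is zero if $\mathcal A$ misses $\mathcal G$. Averaging over records gives
\[
\delta_N\le CJ\delta .
\]
This inequality also holds when $\delta_N<C_1\eps$, because $\eps\le\delta$. The bound on $\delta$ ensures $CJ\delta<1$, and therefore
\[
gN\ge\Lambda(CJ\delta)\ge\Lambda(\delta)-m\ln\ln(1/\eps)-C .
\]
\qed

\end{document}
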